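# A Short Proof of Exact Learning for Gaussian Graphical Models with Observed or Latent FVSs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian graphical model with a small feedback vertex set (FVS) consists of a few hub nodes attached to a forest. Liu and Willsky proved that their conditioned Chow-Liu algorithm finds the exact maximum likelihood model for a given FVS of size $k$ on $n$ nodes in time $\mathcal O(kn^2+n^2\log n)$, and that its information matrix costs a further $\mathcal O(k^2n)$. We give a self-contained proof based on one matrix identity. Two rounds of row operations block-diagonalize the matrix that the algorithm returns. Its positivity, its determinant and its sparse inverse can then be read off, and optimality follows from an equality of two traces. The proof uses no entropy, no factorization of densities and no theory of chordal graphs. The Gaussian Chow-Liu theorem is not assumed; it is the case $k=0$. The guarantees for an unknown FVS and for a latent FVS follow in a few lines.

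## 1 Introduction

A Gaussian graphical model (GGM) is a normal distribution whose inverse covariance has zeros prescribed by a graph. Searching for the graph that best fits the data is usually expensive, but Chow and Liu [2] showed that the best tree is a maximum-weight spanning tree. Liu and Willsky [1] extended this to graphs that become acyclic once a small set of nodes, a *feedback vertex set* (FVS), is deleted. Their main theorem [1, Proposition 1] gives the exact maximum likelihood (ML) estimate for a given FVS, together with the cost of computing it and its inverse. Their other learning algorithms all call this one.

In this paper, we prove that theorem by examining the output of the algorithm. The output is an explicit matrix, built from products of correlations along the paths of a tree. A proof that first derives the optimal distribution must still identify its covariance with this matrix. Our observation is that this last step, carried out by row operations, makes the derivation unnecessary. A competing model is never factorized, conditioned or reparametrized. We use only the positions of the zeros in its inverse covariance.

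We treat both settings of [1]. When all nodes are observed, we prove the main theorem in full, and we also describe every ML estimate when there are ties. When the FVS is latent, we deduce the monotonicity and the per-iteration cost stated in [1, Proposition 2].

**Related Work.** We know of three routes to the theorem.

1. *Entropy.* The proof in [1] follows [2, 3]. It factorizes each competing density along a tree and expands the divergence into conditional entropies and mutual informations. It then specializes to Gaussians and inverts the optimal covariance in a separate argument. It rests on five lemmas [1, Lemmas 2–6], and it takes the Gaussian Chow-Liu algorithm, with its path-product formula, as known (see [4]).
2. *Chordal graphs.* For a fixed tree the graph is chordal, so one can quote the closed-form ML estimate for decomposable models [5, 6]. This is brief only because the quoted theorem does the work.
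3. *Sparse triangular factors.* One can show by elimination that every competing information matrix has a sparse Cholesky factor, and then optimize that factor column by column as in [7]. Kaminetz and Webber [8] show that a partial Cholesky approximation, combined with a sparse inverse Cholesky approximation of the residual, fits this framework. The matrix $U$ below has that form.

Each route must also match its optimum with the path-product matrix. Our proof keeps only that step, as Lemma 1, and adds a one-line trace calculation. The final choice of a spanning tree is common to all the proofs.

The tools themselves are classical. The trace calculation is Dempster's [9], and it gives the Gaussian form of the Pythagorean identity stated for trees in [10]. Triangular factors of tree covariances appear in [11, 12, 13]; in particular, [12] uses them together with Dempster's rule, while taking Chow-Liu optimality as known. Determinants and inverses of path-product matrices are studied in [14, 15]. The latent case is the usual EM argument [16]. Our contribution is the shorter proof that these tools allow.

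## 2 Preliminaries

As in [1], all means are zero, the empirical covariance satisfies $\hat\Sigma\succ0$, and complexity counts arithmetic operations and comparisons. For $P,\Sigma\succ0$ of order $n$, the Kullback-Leibler (K-L) divergence of $\mathcal N(0,P)$ from $\mathcal N(0,\Sigma)$ is

$$
D(P\|\Sigma)=\tfrac12\left[\operatorname{tr}(\Sigma^{-1}P)-\log\det(\Sigma^{-1}P)-n\right].\tag{1}
$$

This is the sum of $\frac12(\lambda-1-\log\lambda)$ over the eigenvalues $\lambda$ of $\Sigma^{-1/2}P\Sigma^{-1/2}$. Hence it is nonnegative, and it vanishes only when $P=\Sigma$. An ML estimate in a family is a member $\Sigma$ that minimizes $D(\hat\Sigma\|\Sigma)$. We call $J=\Sigma^{-1}$ the *information matrix*, and we write $X\oplus Y$ for the block-diagonal matrix with blocks $X$ and $Y$.

## 3 Gaussian Graphical Models with a Given FVS

Let $F=\{1,\dots,k\}$ and $T=\{k+1,\dots,n\}$, where $1\le k<n$. (Everything also holds for $k=0$, with empty blocks and with $k$ replaced by $1$ in the complexity bounds.) Symmetric matrices are partitioned as

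$$
X=\begin{bmatrix}X_F&X_M^\top\\ X_M&X_T\end{bmatrix}.
$$

Let $\mathcal E$ be a spanning tree on $T$. Call a position $(i,j)$ *free* if $i=j$, if $i$ or $j$ lies in $F$, or if $\{i,j\}\in\mathcal E$. Let $\mathcal Q_{F,\mathcal E}$ be the set of $\Sigma\succ0$ whose inverse vanishes outside the free positions. Every forest on $T$ extends to a spanning tree, so the family of GGMs with FVS $F$ is

$$
\mathcal Q_F=\bigcup_{\mathcal E}\mathcal Q_{F,\mathcal E}.
$$

From the data we form

$$
A=\hat\Sigma_M\hat\Sigma_F^{-1},\qquad C=\hat\Sigma_T-A\hat\Sigma_FA^\top,\qquad \rho_{ij}=\frac{C_{ij}}{\sqrt{C_{ii}C_{jj}}}\quad(i,j\in T).\tag{2}
$$

Since $C=[-A\;\;I]\,\hat\Sigma\,[-A\;\;I]^\top\succ0$, we have $C_{ii}>0$, and $|\rho_{ij}|<1$ for $i\ne j$. Each spanning tree $\mathcal E$ defines a candidate matrix

$$
\Sigma^{\mathcal E}=\begin{bmatrix}\hat\Sigma_F&\hat\Sigma_M^\top\\ \hat\Sigma_M&C^{\mathcal E}+A\hat\Sigma_FA^\top\end{bmatrix},
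\qquad
C^{\mathcal E}_{ij}=\sqrt{C_{ii}C_{jj}}\prod_{e\in\mathrm{Path}_{\mathcal E}(i,j)}\rho_e .\tag{3}
$$

Paths of length zero or one give $C^{\mathcal E}_{ij}=C_{ij}$. Therefore *$\Sigma^{\mathcal E}$ agrees with $\hat\Sigma$ at every free position.*

## 4 Learning with an Observed or Latent FVS

### 4.1 When Every Node Is Observed

#### 4.1.1 Case 1: The FVS Is Known

Algorithm 1 is the algorithm of Liu and Willsky, with its Chow-Liu subroutine written out.

> **Algorithm 1: The conditioned Chow-Liu algorithm** [1, Algorithms 1 and 5]
>
> **Input:** $\hat\Sigma\succ0$ and $F$.
>
> 1. Compute $A$, $C$ and the $\rho_{ij}$ from (2).
> 2. Find a maximum spanning tree $\mathcal E_{\rm ML}$ on $T$ for the weights $|\rho_{ij}|$.
> 3. Return $\mathcal E_{\rm ML}$ and $\Sigma_{\rm ML}=\Sigma^{\mathcal E_{\rm ML}}$.

**Proposition 1.** *The minimizers of $D(\hat\Sigma\|\Sigma)$ over $\Sigma\in\mathcal Q_F$ are exactly the matrices $\Sigma^{\mathcal E}$ for which $\mathcal E$ is a maximum spanning tree for the weights $|\rho_{ij}|$, and each $\Sigma^{\mathcal E}$ lies in $\mathcal Q_{F,\mathcal E}$. Thus Algorithm 1 returns an exact ML estimate and its tree. It can be run in time $\mathcal O(kn^2)$, and all nonzero entries of $J_{\rm ML}=\Sigma_{\rm ML}^{-1}$ can be found in additional time $\mathcal O(k^2n)$.*

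This contains [1, Proposition 1]. The term $n^2\log n$ is absent only because we use Prim's spanning tree algorithm in place of Kruskal's.

The idea is that, to the left of the diagonal, each row of $C^{\mathcal E}$ is a multiple of the row of its parent in the tree. Subtracting these multiples triangularizes the matrix and exposes its determinant and its inverse. The proof is in Appendix A.

#### 4.1.2 Case 2: The FVS Is Unknown

A superset of an FVS is again an FVS. The models with some FVS of size at most $k$ therefore form the union of the families $\mathcal Q_F$ with $|F|=k$. We run Algorithm 1 for each such $F$. By (9) below, the best output is the one with the smallest determinant, and (7) evaluates that determinant. This gives an exact ML estimate in time $\mathcal O(kn^{k+2})$, as in [1].

### 4.2 When the FVS Is Latent

Now only $\hat\Sigma_T\succ0$ is available, and the objective is $D(\hat\Sigma_T\|\Sigma_T)$ for $\Sigma\in\mathcal Q_F$. The method of [1] starts from any model in $\mathcal Q_F$ and repeats the following step.

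> **Algorithm 2: One iteration of the latent Chow-Liu algorithm** [1, Algorithm 3]
>
> **Input:** $\hat\Sigma_T$ and $J=\Sigma^{-1}$, where $\Sigma\in\mathcal Q_F$.
>
> 1. Set $P=\begin{bmatrix}J_F&J_M^\top\\ J_M&\hat\Sigma_T^{-1}+J_MJ_F^{-1}J_M^\top\end{bmatrix}^{-1}$.
> 2. Run Algorithm 1 on $P$ and $F$. Return its output $\Sigma'$ and $J'=(\Sigma')^{-1}$.

**Proposition 2.** *Each iteration satisfies $D(\hat\Sigma_T\|\Sigma'_T)\le D(\hat\Sigma_T\|\Sigma_T)$. It can be carried out in time $\mathcal O(kn^2)$, without inverting $\hat\Sigma_T$.*

This contains [1, Proposition 2]. The proof is in Appendix B.

## 5 Future Directions

Equation (7) expresses the quality of an FVS as an explicit product. It may help in analyzing the greedy selection of $F$, which [1] supports only by experiments. Our row operations are specific to Gaussians, whereas the entropy argument also applies to discrete models. It would be interesting to know which other families admit an equally direct verification.

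---

# Appendix

## A Proof of Proposition 1

### A.1 Preliminaries

We use two standard facts about maximum spanning trees [17]. One can be found in time $\mathcal O(n^2)$, and the set of maximum spanning trees is unchanged when a strictly increasing function is applied to the weights.

Fix any spanning tree $\mathcal E$ on $T$. Choose a root $r$, and number $T$ so that every other node $i$ comes after its parent $\pi(i)$. Put $d_r=C_{rr}$ and, for $i\neq r$,

$$
b_i=\frac{C_{i\pi(i)}}{C_{\pi(i)\pi(i)}},\qquad d_i=C_{ii}-b_iC_{\pi(i)i}=C_{ii}\left(1-\rho_{i\pi(i)}^2\right)>0 .
$$

Let $\Delta=\operatorname{diag}(d_i)$. Let $B$ be the matrix indexed by $T$ with ones on the diagonal, $-b_i$ at position $(i,\pi(i))$, and zeros elsewhere. Define the unit lower triangular matrix

$$
U=\begin{bmatrix}I&0\\0&B\end{bmatrix}\begin{bmatrix}I&0\\-A&I\end{bmatrix}=\begin{bmatrix}I&0\\-BA&B\end{bmatrix}.\tag{4}
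$$

### A.2 The Lemma

**Lemma 1.** *For every spanning tree $\mathcal E$,*

$$
U\,\Sigma^{\mathcal E}\,U^\top=\hat\Sigma_F\oplus\Delta.\tag{5}
$$

*Proof.* Since $\hat\Sigma_M=A\hat\Sigma_F$, congruence by the factor containing $-A$ in (4) turns $\Sigma^{\mathcal E}$ into $\hat\Sigma_F\oplus C^{\mathcal E}$. It remains to show that $BC^{\mathcal E}B^\top=\Delta$.

If $j<i$ in $T$, then $j$ is not a descendant of $i$, so the path from $i$ to $j$ begins with the edge to $\pi(i)$. By (3),

$$
C^{\mathcal E}_{ij}=b_i\,C^{\mathcal E}_{\pi(i)j}\qquad(j<i).\tag{6}
$$

Hence $BC^{\mathcal E}$ is upper triangular, and its diagonal entries are the $d_i$. Multiplying on the right by the unit upper triangular matrix $B^\top$ preserves both properties. The product $BC^{\mathcal E}B^\top$ is also symmetric, so it equals $\Delta$. ∎

### A.3 Proof of Proposition 1

*Feasibility.* By (5), $\Sigma^{\mathcal E}\succ0$. Taking determinants and inverses in (5) gives

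$$
\det\Sigma^{\mathcal E}=\det\hat\Sigma_F\,\prod_{i\in T}C_{ii}\,\prod_{e\in\mathcal E}(1-\rho_e^2),\tag{7}
$$

$$
(\Sigma^{\mathcal E})^{-1}=U^\top\left(\hat\Sigma_F^{-1}\oplus\Delta^{-1}\right)U=\left(\hat\Sigma_F^{-1}\oplus0\right)+\sum_{i\in T}\frac{u_iu_i^\top}{d_i},\tag{8}
$$

where $u_i^\top$ is row $i$ of $U$. This row is supported on $F\cup\{i,\pi(i)\}$, or on $F\cup\{r\}$ for the root. Every term of (8) therefore vanishes outside the free positions, and $\Sigma^{\mathcal E}\in\mathcal Q_{F,\mathcal E}$.

*Optimality.* Let $\Sigma\in\mathcal Q_{F,\mathcal E}$. The matrix $\hat\Sigma-\Sigma^{\mathcal E}$ vanishes at the free positions, and $\Sigma^{-1}$ vanishes at all the others. Thus $\operatorname{tr}(\Sigma^{-1}\hat\Sigma)=\operatorname{tr}(\Sigma^{-1}\Sigma^{\mathcal E})$, and (1) gives

$$
D(\hat\Sigma\|\Sigma)=D(\Sigma^{\mathcal E}\|\Sigma)+\frac12\log\frac{\det\Sigma^{\mathcal E}}{\det\hat\Sigma}.\tag{9}
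$$

So $\Sigma^{\mathcal E}$ is the unique minimizer in $\mathcal Q_{F,\mathcal E}$, and the minimizers in $\mathcal Q_F$ are the matrices $\Sigma^{\mathcal E}$ of least determinant. By (7), these come from the maximum spanning trees for the weights $-\log(1-\rho_e^2)$. These are also the maximum spanning trees for the weights $|\rho_e|$.

*Complexity.* Forming $\hat\Sigma_F^{-1}$ and $A$ costs $\mathcal O(k^2n)$, and forming $A\hat\Sigma_FA^\top$ and $C$ costs $\mathcal O(kn^2)$. The weights and the tree cost $\mathcal O(n^2)$. Recursion (6) and symmetry fill in $C^{\mathcal E}$ row by row, with one multiplication per entry. The total is $\mathcal O(kn^2)$.

For $J_{\rm ML}$ we use (8). Each $u_i$ has at most $k+2$ nonzero entries and is obtained from at most two rows of $A$ in time $\mathcal O(k)$. Adding the $n-k$ outer products therefore costs $\mathcal O(k^2n)$. ∎

## B Proof of Proposition 2

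Put $Y=J_MJ_F^{-1}$ and $W=\begin{bmatrix}I&-Y^\top\\0&I\end{bmatrix}$. Block multiplication gives, for any symmetric $K$,

$$
W^\top\begin{bmatrix}J_F&J_M^\top\\ J_M&K+J_MJ_F^{-1}J_M^\top\end{bmatrix}W=J_F\oplus K .
$$

So the middle matrix is positive definite exactly when $K$ is, and its inverse is then

$$
W\left(J_F^{-1}\oplus K^{-1}\right)W^\top=\begin{bmatrix}J_F^{-1}+Y^\top K^{-1}Y&-Y^\top K^{-1}\\-K^{-1}Y&K^{-1}\end{bmatrix}.\tag{10}
$$

For $K=\hat\Sigma_T^{-1}$ this inverse is $P$, so $P\succ0$ and $P_T=\hat\Sigma_T$. For $K=J_T-J_MJ_F^{-1}J_M^\top$ it is $\Sigma$, and then $K^{-1}=\Sigma_T$. It follows that $\Sigma^{-1}P$ is similar to $I\oplus\Sigma_T^{-1}\hat\Sigma_T$, and (1) gives $D(P\|\Sigma)=D(\hat\Sigma_T\|\Sigma_T)$. Therefore

$$
D(\hat\Sigma_T\|\Sigma'_T)\overset{(a)}{\le}D(P\|\Sigma')\overset{(b)}{\le}D(P\|\Sigma)=D(\hat\Sigma_T\|\Sigma_T).
$$

Here (a) holds because marginalization does not increase the K-L divergence: the difference between the two sides is the expected divergence between the conditional laws of $\mathbf x_F$ given $\mathbf x_T$. Inequality (b) is Proposition 1 applied to $P$, since $\Sigma\in\mathcal Q_F$.

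Finally, (10) with $K^{-1}=\hat\Sigma_T$ produces $P$ in time $\mathcal O(kn^2)$, and the only matrix it inverts is $J_F$. Proposition 1 then yields $\Sigma'$ and $J'$ in time $\mathcal O(kn^2+k^2n)=\mathcal O(kn^2)$. ∎
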